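# Hardness of Separation and a Compact Relaxation for the n-Mixed (k, l, S, I) Inequalities of Multi-Module Capacitated Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polyhedron defined by all $n$-mixed $(k,l,S,I)$ inequalities for the multi-module capacitated lot-sizing problem without backlogging, with $m$ periods and module sizes $\alpha_1\ge\dots\ge\alpha_n$. For every fixed list of sizes in which some ratio $\alpha_{t-1}/\alpha_t$ is at least 2, we prove that separating these inequalities is strongly NP-complete, and that the polyhedron has worst-case extension complexity $2^{\Omega(m/\log m)}$. For two modules of sizes $M$ and $1$, where the integer $M\le m$ is part of the input, the hardness and the lower bound persist if only the facet-defining inequalities are kept. In contrast, for all $n$ and all module sizes, we construct a valid linear relaxation with $O(m^4+mn)$ inequalities that implies every $n$-mixed $(k,l,S,I)$ inequality.

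*Keywords.* lot-sizing; multi-module capacities; mixing; separation; extended formulations; cutting planes

## 1. Introduction

Many cutting planes for production planning are obtained in two steps. One first selects a simple relaxation, such as a mixing set, and then writes down a valid inequality for it. The second step is usually well understood. The first step is a choice among exponentially many relaxations, and much less is known about it.

In this paper, we study this choice for lot-sizing with capacity modules of several sizes. Bansal [2] gives conditions under which individual $n$-mixed $(k,l,S,I)$ inequalities define facets for this problem, and points to the need for efficient separation. We ask what these inequalities define when taken together. Can that polyhedron be separated over, or written compactly? If not, is the difficulty caused only by the members that are not facets, and can the strength of the family still be obtained efficiently?

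### 1.1 Literature review and contributions of this paper

Let $P=\{1,\dots,m\}$ be the set of periods. Let $d_p\ge0$, $p\in P$, be rational demands, and let $\alpha_1\ge\dots\ge\alpha_n>0$ be rational module sizes. Denote by $X^{LP}$ the set of all $(z,x,s)\in\mathbb R_+^{m\times n}\times\mathbb R_+^m\times\mathbb R_+^{m+1}$ with

$$s_{p-1}+x_p=d_p+s_p,\qquad x_p\le\sum_{t=1}^n\alpha_tz_p^t,\qquad p\in P. \tag{1}$$

Here $x_p$ is production, $s_p$ is inventory, and $z_p^t$ counts modules of size $\alpha_t$. As in [2], the initial inventory $s_0$ is a variable. The feasible set $X^{MML}$ of the multi-module capacitated lot-sizing problem without backlogging (MMLS-WB) consists of the points of $X^{LP}$ with integer $z$.

For $n=1$, Pochet and Wolsey [17] introduce the $(k,l,S,I)$ inequalities and give a linear programming formulation of size $O(m^3)$. Günlük and Pochet [11] derive these inequalities by mixing. Atamtürk and Muñoz [1] separate a related class in polynomial time when capacities are constant.

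For general $n$, Sanjeevi and Kianfar [19] obtain the $n$-mixed $(k,l,S,I)$ inequalities by mixing the $n$-step mixed integer rounding (MIR) inequalities of [13]. Bansal [2] proves sufficient facet conditions for them and relates them to sequential pairing [10]. Bansal and Kianfar [3] give an exact separation algorithm and a compact extended formulation for the more general $n$-step cycle inequalities of a continuous multi-mixing set. Yu and Küçükyavuz [20] treat several mixing sets through $L^\natural$-convexity. The results of [3, 20] concern one given set, so in lot-sizing they apply after $S$ has been chosen. Kulkarni and Bansal [15] solve a variant with binary module variables in polynomial time for fixed $n$.

To our knowledge, the complexity of the $n$-mixed family over all choices of $S$ has not been studied for $n\ge2$. Let $\mathcal C$, the *closure*, be the set of points of $X^{LP}$ that satisfy all $n$-mixed $(k,l,S,I)$ inequalities. We prove the following.

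1. Fix any sizes with $\alpha_{t-1}\ge2\alpha_t$ for some $t$, for instance $(2,1)$. Then separation is strongly NP-complete, and $\mathcal C$ can require extended formulations of size $2^{\Omega(m/\log m)}$ (Theorem 2). For all other sizes, the family contains only single module inequalities in aggregated variables (Remark 1).
2. For sizes $(M,1)$, with the integer $M\le m$ part of the input, the hardness and the lower bound hold for every subfamily that contains the facet-defining members (Theorem 3).
3. For all $n$ and all sizes, there is an explicit polyhedron $\mathcal R$ with $\operatorname{conv}(X^{MML})\subseteq\mathcal R\subseteq\mathcal C$ that has an extended formulation with $O(m^4+mn)$ inequalities (Theorem 4).

Separation is known to be hard for cover inequalities [14] and split cuts [5]. In those results the constraint coefficients are part of the input, whereas in Theorem 2 the constraint matrix depends only on $m$. A classical example of a hard family that is implied by a tractable relaxation is given by clique inequalities and the semidefinite theta body [9]. Our relaxation is linear.

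### 1.2 Organization of this paper

Section 2 defines the inequalities and recalls the facts on extended formulations that we use. Section 3 proves the negative results, and Section 4 constructs the relaxation $\mathcal R$. Section 5 lists the questions that remain.

## 2. Necessary Background

We write $[k,j]=\{k,\dots,j\}$, $d_{kj}=\sum_{p=k}^jd_p$, and $x(T)=\sum_{p\in T}x_p$. Likewise, $z(T)=\sum_{p\in T}(z_p^1,\dots,z_p^n)$. The symbol $\mathbf 1[\cdot]$ denotes an indicator.

### 2.1 The n-mixed (k, l, S, I) inequalities

For $b\ge0$, set $b^{(0)}=b$ and define digits and remainders by

$$\sigma_t(b)=\lfloor b^{(t-1)}/\alpha_t\rfloor,\qquad b^{(t)}=b^{(t-1)}-\alpha_t\sigma_t(b),\qquad t=1,\dots,n.$$

Let $M_t=\lfloor\alpha_{t-1}/\alpha_t\rfloor$ for $t\ge2$. We call $b$ *admissible* if $b^{(n)}>0$ and $\sigma_t(b)+1\le M_t$ for $t=2,\dots,n$. When $b^{(n)}>0$ we have $\sigma_t(b)+1=\lceil b^{(t-1)}/\alpha_t\rceil$, so these are the $n$-step MIR conditions of [2, 19].

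For admissible $b$, put $\Pi_t(b)=\prod_{t'=t+1}^n(\sigma_{t'}(b)+1)$ for $t=0,\dots,n$, and

$$\phi_b(Y)=\Pi_0(b)-\sum_{t=1}^n\Pi_t(b)Y^t=1+\sum_{t=1}^n\Pi_t(b)\big(\sigma_t(b)-Y^t\big). \tag{2}$$

The two expressions agree because $\Pi_{t-1}-\Pi_t=\Pi_t\sigma_t$ and $\Pi_n=1$.

Let $1\le k\le l\le m$ and $k\in S\subseteq[k,l]$. For $i\in S$, let $S_i=S\cap[k,i]$, let $m_i$ be the successor of $i$ in $S\cup\{l+1\}$, and let $b_i=d_{k,m_i-1}$. Let $I=\{i_1,\dots,i_{|I|}\}$ be a nonempty subset of $S$ such that every $b_{i_q}$ is admissible. Index $I$ so that the remainders $r_q=b_{i_q}^{(n)}$ are nondecreasing, and put $r_0=0$ and $i^*=\max I$. The *$n$-mixed $(k,l,S,I)$ inequality* is

$$s_{k-1}+x\big([k,m_{i^*}-1]\setminus S\big)\ \ge\ \sum_{q=1}^{|I|}(r_q-r_{q-1})\,\phi_{b_{i_q}}\big(z(S_{i_q})\big). \tag{3}$$

It is inequality (55) of [2], and it is valid for $X^{MML}$ [2, 19]. Its *violation* at a point is the right-hand side minus the left-hand side.

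**Example 1.** Let $\alpha=(7,3)$ and $d=(5,3)$. For $S=\{1,2\}$ we have $b_1=5$ and $b_2=8$, with final remainders 2 and 1. The 2-mixed $(1,2,\{1,2\},\{2,1\})$ inequality is

$$s_0\ge(2-z_1^1-z_1^2-z_2^1-z_2^2)+(2-2z_1^1-z_1^2).$$

The large module has coefficient 2 in the term of the earlier period and coefficient 1 in the term of the later one. Such decreases in time drive the reduction in Section 3. □

**Remark 1.** If $\alpha_{t-1}<2\alpha_t$ for all $t$, then every admissible $b$ has $\Pi_1=\dots=\Pi_n=1$ and $b^{(n)}=b^{(1)}$. Each inequality (3) is then a single module inequality for the size $\alpha_1$ and the variables $\sum_tz_p^t$.

### 2.2 Extended formulations and stable sets

The extension complexity $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. Equations are not counted.

For a graph $H$ with vertices $1,\dots,\nu$, let $\operatorname{STAB}(H)$ be its stable set polytope. Let $\operatorname{stab}(y)$ be the maximum weight of a stable set under vertex weights $y$, and define

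$$\operatorname{Ab}(H)=\{y\in[0,1]^\nu:\operatorname{stab}(y)\le1\}.$$

**Theorem 1** ([8]). *There is an infinite family of bounded-degree graphs $H$ on $\nu$ vertices with $\operatorname{xc}(\operatorname{STAB}(H))\ge2^{\Omega(\nu/\log\nu)}$.*

**Observation 1** (cf. [7, 16]). $\operatorname{xc}(\operatorname{STAB}(H))\le\operatorname{xc}(\operatorname{Ab}(H))+\nu+1$.

*Proof.* By anti-blocking duality, $\operatorname{STAB}(H)=\{\chi\ge0:\max_{y\in\operatorname{Ab}(H)}\chi^\top y\le1\}$. Write the maximum over a smallest extended formulation and replace it by its dual. The dual has one sign constraint for each primal inequality, and its other constraints are equations. □

## 3. Separation of the n-Mixed (k, l, S, I) Inequalities

In this section, $\tau\in\{2,\dots,n\}$ is an index with $M_\tau\ge2$. We first encode the weighted stable set problem as the maximization of a sum of absolute values. We then realize that sum as the violation of inequality (3).

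### 3.1 A Maximization Problem over Sign Vectors

Let $H$ be a graph with vertices $1,\dots,\nu$ and edge set $E$. Let $y\in[0,1]^\nu$ and $N=2\nu$. We create $G=N+|E|+\nu$ ordered *pairs* of *rows*, and give each row $e$ a *position* $j_e\in[0,N]$:

- for each $j\in[1,N]$, a *lock pair* with positions $(j-1,j)$;
- for each edge $uv$ with $u<v$, an *edge pair* with positions $(2u-1,2v-1)$;
- for each vertex $u$, a *vertex pair* with positions $(0,2u-1)$.

Number the pairs $1,\dots,G$, and let $g(e)$ be the pair that contains row $e$. Number the rows $1,\dots,2G$ by nondecreasing position. Among the rows at position $j$, put the second row of lock $j$ first and the first row of lock $j+1$ last, whenever these exist. The two rows of each lock are then consecutive.

Each row also receives an integer $\pi_e\in[1,M_\tau]$ such that

$$\pi_e=\pi_{e+1}+1\quad\text{for every lock pair }(e,e+1). \tag{4}$$

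We will use two different choices of these integers. Put $a_e=N+\pi_e$, $A=\max_ea_e$, $\Lambda=4AN$, and $K=\Lambda AG$. For the pair $(e,e')$ of an edge $uv$, put $J_{uv}=\min\{a_e,a_{e'}\}$.

The *weight* $w_g$ of a pair is $K(N+1-j)$ for lock $j$, is $1$ for an edge pair, and is $A$ for a vertex pair. The *offset* $o_e$ of a row is zero, except that the second row of the pair of vertex $u$ has

$$o_e=\frac1A\Big(\sum_{v:\,uv\in E}J_{uv}-\frac{y_u}2\Big).$$

Thus $|o_e|\le N$, and only the offsets depend on $y$.

For $\omega\in\{-1,1\}^N$, let $W_j=\omega_1+\dots+\omega_j$, with $W_0=0$. Define

$$L_e(\omega)=o_e-a_eW_{j_e},\qquad F(\omega)=\sum_{\text{pairs }g=(e,e')}w_g\,\big|L_e(\omega)-L_{e'}(\omega)\big|.$$

Note that $|L_e(\omega)|\le\Lambda/2$. Let $\omega^0=(-1,1,\dots,-1,1)$.

**Lemma 1.** *The value $F(\omega^0)$ is an affine function of $y\in[0,1]^\nu$, and $\max_\omega F(\omega)=F(\omega^0)+\operatorname{stab}(y)$.*

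*Proof.* For the rows $(e,e')$ of lock $j$, condition (4) gives

$$L_e-L_{e'}=a_{e'}\omega_j-W_{j-1}. \tag{5}$$

Since $|W_{j-1}|<a_{e'}$, this number has the sign of $\omega_j$, and its absolute value is $a_{e'}-W_{j-1}\omega_j$. The identity $2W_{j-1}\omega_j=W_j^2-W_{j-1}^2-1$ yields

$$\sum_{j=1}^N(N+1-j)W_{j-1}\omega_j=\frac12\sum_{j=1}^N(W_j^2-j).$$

Hence the lock pairs contribute a constant minus $\frac K2\sum_jW_j^2$ to $F$.

Call $\omega$ *balanced* if $W_j=0$ for every even $j$. Since $W_j\equiv j\pmod2$, the sum $\sum_jW_j^2$ equals $\nu$ for balanced $\omega$ and is at least $\nu+4$ otherwise. An unbalanced vector therefore loses at least $2K$ on the locks. The other pairs together contribute between $0$ and $GA\Lambda=K$. So every maximizer of $F$ is balanced.

Balanced vectors correspond bijectively to vectors $\chi\in\{0,1\}^\nu$ through $W_{2u-1}=2\chi_u-1$, and $\omega^0$ corresponds to $\chi=0$. For a balanced vector, the pair $(e,e')$ of edge $uv$ contributes

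$$\max\{a_e,a_{e'}\}-J_{uv}(2\chi_u-1)(2\chi_v-1).$$

The pair $(e,e')$ of vertex $u$ contributes $A\big(a_{e'}-o_{e'}(2\chi_u-1)\big)$, because $|o_{e'}|<a_{e'}$. These expressions are affine in $y$, and summing them gives

$$F(\omega)-F(\omega^0)=\sum_uy_u\chi_u-4\sum_{uv\in E}J_{uv}\chi_u\chi_v.$$

If $\chi_u=\chi_v=1$ on an edge, then setting $\chi_u=0$ increases this value. Its maximum is therefore $\operatorname{stab}(y)$. □

### 3.2 Construction of an MMLS-WB Instance and a Fractional Point

**The instance.** Create one *row period* $p_e$ for each row, in the order of the rows. Between the two row periods of lock $j$, insert a period with zero demand, called *switch $j$*. Thus $m=2G+N$, period 1 is a row period, and the switches that precede $p_e$ are exactly $1,\dots,j_e$. Set

$$\kappa=\frac{\alpha_n}{2\sum_gw_g},\qquad \rho_g=\kappa(w_1+\dots+w_g),\qquad \delta=\frac{\alpha_n}{2\alpha_1},\qquad \varepsilon=\frac{\delta}{2\Lambda G}.$$

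Then $0=\rho_0<\rho_1<\dots<\rho_G=\alpha_n/2$. Choose the demands of the row periods so that

$$d_{1,p_e}=B_e:=\alpha_1(2e-1)+\alpha_\tau(\pi_e-1)+\rho_{g(e)}.$$

The last two terms sum to at most $\alpha_{\tau-1}-\alpha_n/2$. Hence

$$\alpha_1(2e-1)<B_e\le\alpha_1(2e-\delta), \tag{6}$$

and every row period has demand greater than $\alpha_1$.

The digits of $B_e$ are $\sigma_1=2e-1$, $\sigma_\tau=\pi_e-1$, and zero otherwise. So $B_e$ is admissible and $B_e^{(n)}=\rho_{g(e)}$. Its coefficients satisfy $\Pi_0=2e\pi_e$, $\Pi_1=\pi_e$, and $\Pi_n=1$. The instance does not depend on $y$.

**The point.** Define

$$\beta_e=\varepsilon\big(\Lambda(G+1-g(e))+o_e+a_ej_e\big),\qquad Z_e=2e-\beta_e/\pi_e,\qquad Z_0=0.$$

Since $|o_e|+a_ej_e\le\Lambda/2$, we have $0<\beta_e\le\delta$. In row period $p=p_e$, set

$$z_p^1=Z_e-Z_{e-1},\qquad x_p=\alpha_1z_p^1.$$

If $p$ is switch $j$, set

$$z_p^1=2\varepsilon,\qquad z_p^n=2\varepsilon N,\qquad x_p=\kappa\varepsilon\sum_{e:\,j_e\ge j}w_{g(e)}a_e.$$

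All other module variables are zero. Finally, put

$$\Gamma=\sum_ew_{g(e)}\big(\Lambda(G+1-g(e))+o_e-a_ej_e\big)>0,\qquad s_0=\frac{\kappa\varepsilon}2\big(\Gamma+F(\omega^0)+1\big),$$

and determine $s_1,\dots,s_m$ from (1). We denote this point by $\mathcal P(y)$. By Lemma 1, it is an affine function of $y\in[0,1]^\nu$.

**Lemma 2.** *The point $\mathcal P(y)$ belongs to $X^{LP}$ and satisfies every inequality (3) with $k\ge2$.*

*Proof.* The values $z$, $x$, and $s_0$ are nonnegative, and the capacity constraints of the row periods hold with equality. We have $A\le N+\alpha_1/\alpha_n$. A switch therefore has $x_p\le\varepsilon\alpha_nA\le\varepsilon(\alpha_1+N\alpha_n)$, which is half of its capacity.

We now construct a point of $\operatorname{conv}(X^{MML})$ that agrees with $\mathcal P(y)$ except in $s_0$, $x_1$, and $z_1$. This proves that $s_1,\dots,s_m\ge0$. It also proves the second claim, because the inequalities with $k\ge2$ are valid and do not contain $s_0$, $x_1$, or $z_1$.

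Let $U$ be uniformly distributed on $[0,1)$, and set

$$\hat Z_e=2e-\mathbf 1[U<\beta_e/\pi_e],\qquad \hat s=\alpha_1\big(\mathbf 1[U<\delta]-\delta\big).$$

These have means $Z_e$ and $0$. Consider the plan that starts with inventory $s_0+\alpha_1\hat Z_1+\hat s$ and is idle in period 1 and at the switches. In each row period $p_e$ with $e\ge2$, it installs and fully uses $\hat Z_e-\hat Z_{e-1}\ge1$ modules of size $\alpha_1$. Since $\beta_e/\pi_e\le\delta$, its total supply through $p_e$ is

$$s_0+\alpha_1\hat Z_e+\hat s\ \ge\ \alpha_1(2e-\delta)\ \ge\ B_e.$$

So the plan belongs to $X^{MML}$.

Choose a positive integer $D$ such that $2\varepsilon D$ is an integer. With probability $1/D$, add $D$ times the values $(z_p,x_p)$ of $\mathcal P(y)$ at every switch, and carry the extra production to the end of the horizon. The plan remains in $X^{MML}$, and its mean is the required point. □

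For a sign vector $\omega$, let $S(\omega)$ consist of all row periods and the switches $j$ with $\omega_j=1$. From each pair choose one row with the larger value of $L_e(\omega)$, breaking ties arbitrarily. Let $I(\omega)$ be the set of periods of the chosen rows.

**Lemma 3.** *If $\operatorname{stab}(y)\le1$, then $\mathcal P(y)\in\mathcal C$. Otherwise, $\mathcal P(y)$ violates the $n$-mixed $(1,m,S(\omega),I(\omega))$ inequality for some $\omega$.*

*Proof.* By Lemma 2, it remains to consider $k=1$. For $T\subseteq P$, define

$$\phi_e(T)=2e\pi_e-\sum_{p\in T,\ p\le p_e}(\pi_ez_p^1+z_p^n),$$

$$\Phi(T)=\sum_{g=1}^G\kappa w_g\max\Big\{0,\max_{e:\,g(e)\ge g}\phi_e(T)\Big\}-x(P\setminus T).$$

First, we bound the violation of an arbitrary $(1,l,S,I)$ inequality. Let $T=S\cup[m_{i^*},m]$. The left-hand side of (3) is then $s_0+x(P\setminus T)$.

For $i_q\in I$, let $e$ be the last row with $p_e<m_{i_q}$. Then $b_{i_q}=B_e$ and $T\cap[1,p_e]\subseteq S_{i_q}$, so $\phi_{b_{i_q}}(z(S_{i_q}))\le\phi_e(T)$. Moreover, $(r_{q-1},r_q]$ is a union of intervals $(\rho_{g-1},\rho_g]$ with $g\le g(e)$, and such an interval has length $\kappa w_g$. Hence the violation is at most $\Phi(T)-s_0$.

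Next, add a row period $p\notin T$ to $T$. Each $\phi_e(T)$ decreases by at most $\pi_ez_p^1\le x_p/\alpha_n$. Since $\sum_g\kappa w_g=\alpha_n/2$, the first sum in $\Phi$ decreases by at most $x_p/2$. The term $-x(P\setminus T)$ increases by $x_p$. Therefore $\Phi$ attains its maximum at a set of the form $S(\omega)$.

We now evaluate $\Phi(S(\omega))$. Exactly $(j_e+W_{j_e})/2$ switches of $S(\omega)$ precede $p_e$, and each lowers $\phi_e$ by $2\varepsilon a_e$. Thus

$$\phi_e(S(\omega))=\beta_e-\varepsilon a_e(j_e+W_{j_e})=\varepsilon\big(\Lambda(G+1-g(e))+L_e(\omega)\big).$$

Because $|L_e|\le\Lambda/2$, the $g$-th maximum in $\Phi$ is attained by the chosen row of pair $g$. Using $\max\{a,a'\}=(a+a'+|a-a'|)/2$, the first sum in $\Phi$ equals

$$\frac{\kappa\varepsilon}2\Big(\sum_ew_{g(e)}\big(\Lambda(G+1-g(e))+o_e-a_eW_{j_e}\big)+F(\omega)\Big). \tag{7}$$

The definition of production at the switches gives

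$$x(P\setminus S(\omega))=\frac{\kappa\varepsilon}2\sum_ew_{g(e)}a_e(j_e-W_{j_e}).$$

Subtracting, we get $\Phi(S(\omega))=\frac{\kappa\varepsilon}2(\Gamma+F(\omega))$. Lemma 1 then yields

$$\max_T\Phi(T)-s_0=\frac{\kappa\varepsilon}2\big(\operatorname{stab}(y)-1\big),$$

which proves the first claim.

Finally, in the $(1,m,S(\omega),I(\omega))$ inequality, each $i=p_e\in I(\omega)$ has $b_i=B_e$, because periods outside $S(\omega)$ have no demand. So the right-hand side equals (7), and the left-hand side is at most $s_0+x(P\setminus S(\omega))$. The violation is at least $\Phi(S(\omega))-s_0$. This is positive when $\omega$ maximizes $F$ and $\operatorname{stab}(y)>1$. □

### 3.3 Hardness for Fixed Module Sizes

**Theorem 2.** *Fix $n\ge2$ and rational sizes $\alpha_1\ge\dots\ge\alpha_n>0$ with $\alpha_{\tau-1}\ge2\alpha_\tau$ for some $\tau$.*

*(i) Given the demands and a rational point of $X^{LP}$, it is strongly NP-complete to decide whether the point violates an $n$-mixed $(k,l,S,I)$ inequality.*

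*(ii) For infinitely many $m$, there are demands for which $\operatorname{xc}(\mathcal C)\ge2^{\Omega(m/\log m)}$.*

**Remark 2.** There are only $2^{O(m)}$ distinct inequalities (3). The exponent in (ii) is therefore optimal up to the factor $\log m$.

*Proof.* Take $\pi_e=2$ for the first row of each lock and $\pi_e=1$ for all other rows. This satisfies (4).

(i) A violated inequality is a certificate, so the problem is in NP. Given $H$ and $h\in[1,\nu]$, let $y=(1/h,\dots,1/h)$. By Lemmas 2 and 3, $\mathcal P(y)$ lies in $X^{LP}$, and it violates an inequality if and only if $H$ has a stable set with more than $h$ vertices. The latter question is NP-complete [12].

The integers $G$, $A$, $\Lambda$, and $w_g$ are polynomially bounded in $\nu$. It follows from the construction that every demand and every coordinate of $\mathcal P(y)$ is a ratio of polynomially bounded integers.

(ii) By Lemma 3,

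$$\operatorname{Ab}(H)=\{y\in[0,1]^\nu:\mathcal P(y)\in\mathcal C\}. \tag{8}$$

Since $\mathcal P$ is affine, $\operatorname{xc}(\operatorname{Ab}(H))\le\operatorname{xc}(\mathcal C)+2\nu$. For the graphs of Theorem 1 we have $m=8\nu+2|E|=\Theta(\nu)$. The claim follows from Observation 1. □

**Corollary 1.** *For the sizes in Theorem 2, minimizing a linear function of $(z,x,s)$ with nonnegative coefficients over $\mathcal C$ is NP-hard under Turing reductions.*

*Proof.* When all variables in (3) are moved to the left, their coefficients are nonnegative. Hence a point of $X^{LP}$ belongs to $\mathcal C$ if and only if it belongs to the sum of $\mathcal C$ and the nonnegative orthant. By the equivalence of optimization and separation [9], a polynomial minimization algorithm would decide membership in this sum in polynomial time. □

### 3.4 Hardness for Facet-Defining Inequalities

We next show that discarding the inequalities that are not facets does not remove the difficulty. The conditions of [2, Theorem 6] require increasing digits along all of $S$, which fails for $S(\omega)$. We use the following variant, which requires this only along $I$. Its proof follows the method of [2].

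**Lemma 4.** *Let $n=2$ and $\alpha=(M,1)$, with $M\ge2$ an integer. A 2-mixed $(1,m,S,I)$ inequality defines a facet of $\operatorname{conv}(X^{MML})$ if the following conditions hold:*

*(i) every period outside $S$ has zero demand and precedes some element of $I$;*

*(ii) $d_i\ge M$ for all $i\in I$;*

*(iii) $r_1<\dots<r_{|I|}$;*

*(iv) the numbers $\lceil b_i^{(1)}\rceil$ are strictly increasing in $i\in I$.*

*Proof.* By (i), $b_i=d_{1i}$ for $i\in I$, and the left-hand side of (3) is $v=s_0+x(P\setminus S)$. Write $\eta_i=\lceil b_i/M\rceil$, $\pi_i=\lceil b_i^{(1)}\rceil$, and $Y_i=z(S_i)$. Then $\phi_{b_i}(Y_i)=\pi_i(\eta_i-Y_i^1)-Y_i^2$. By (ii), the numbers $\eta_i$ are at least 2 and strictly increasing in $i\in I$. The *block* of $i\in I$ consists of the periods of $S_i$ that come after all earlier elements of $I$.

Suppose that we are given $s_0\ge0$ and vectors $Y_i\in\mathbb Z_+^2$, nondecreasing in $i\in I$, with $s_0+MY_i^1+Y_i^2\ge b_i$. We obtain a feasible plan by installing and fully using each increment of $Y$ in the first period of its block. If $i^*<m$, we also produce $d_{1m}$ units in period $i^*+1$, with enough modules.

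We use the vectors

$$U_i=(\eta_i,0),\qquad V_i=(\eta_i-1,\pi_i),\qquad V_i^-=(\eta_i-1,\pi_i-1),$$

at which $\phi_{b_i}$ equals $0$, $0$, and $1$, respectively. The following plans are feasible by (iv), and they satisfy (3) with equality:

- $\mathcal A^q$, for $0\le q\le|I|$: take $s_0=0$, $Y_i=U_i$ for the $q$ earliest elements of $I$, and $Y_i=V_i$ for the others;
- $\mathcal B^q$, for $0\le q\le|I|$: take $s_0=r_q$, $Y_i=V_i^-$ for $i\in\{i_1,\dots,i_q\}$, and $Y_i=V_i$ for the others.

Eliminate $s_1,\dots,s_m$ using (1), and suppose that all tight points satisfy

$$\lambda_0s_0+\sum_p\big(\lambda_px_p+\gamma_p^1z_p^1+\gamma_p^2z_p^2\big)=\text{constant}. \tag{9}$$

In a period $p>i^*$, we may add modules and then production without losing tightness. So all coefficients of such a period vanish. In a period $p\notin S$ we may add modules, so $\gamma_p^1=\gamma_p^2=0$.

In $\mathcal A^0$, the inventories $s_1,\dots,s_m$ are positive, and the first period of each block has a module of each size. Move one of these modules, with its production, to any period $p$ of the same block. By (ii), the inventories remain positive, so we may also decrease $x_p$ slightly. Both points are tight. Therefore $\lambda_p=0$ on every block, and $\gamma_p^1$ and $\gamma_p^2$ are constant on each block.

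For $p\notin S$, choose $q$ with $i_q>p$. In $\mathcal B^q$, lower $s_0$ to $r_{q-1}$, and produce $r_q-r_{q-1}>0$ units in period $p$ with an additional module. Only the requirement $b_{i_q}$ needs more than $r_{q-1}$ units of initial inventory. By (ii), the cumulative demand before period $i_q$ is at most $b_{i_q}-M$. So the new plan is feasible. It is also tight, and hence $\lambda_p=\lambda_0$.

Equation (9) now has the form

$$\lambda_0v+\sum_{i\in I}(\bar\gamma_i^1Y_i^1+\bar\gamma_i^2Y_i^2)=\text{constant}.$$

Comparing consecutive plans $\mathcal A^q$ gives $\bar\gamma_i^1=\pi_i\bar\gamma_i^2$. Comparing consecutive plans $\mathcal B^q$ gives $\bar\gamma_{i_q}^2=\lambda_0(r_q-r_{q-1})$. Thus (9) is a multiple of the equation of (3). The face is proper, since increasing $s_0$ leaves it. □

Let $\mathcal C^F$ be the set of points of $X^{LP}$ that satisfy those inequalities (3) which define facets of $\operatorname{conv}(X^{MML})$.

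**Theorem 3.** *Let $n=2$ and $\alpha=(M,1)$, where the integer $M\in[2,m]$ is part of the input.*

*(i) It is strongly NP-hard to distinguish points of $\mathcal C$ from points of $X^{LP}\setminus\mathcal C^F$.*

*(ii) For infinitely many $m$, there is an instance in which every polyhedron $Q$ with $\mathcal C\subseteq Q\subseteq\mathcal C^F$ has $\operatorname{xc}(Q)\ge2^{\Omega(m/\log m)}$.*

*Proof.* Use the construction with $M=2G$ and $\tau=2$. Start from $\pi_e=e$, and exchange the two values within each lock pair. The rows of a lock are consecutive, so (4) holds. Also, $\pi_e$ is strictly increasing along any set of rows that contains at most one row of each lock.

We check that every $(1,m,S(\omega),I(\omega))$ inequality satisfies the conditions of Lemma 4. A period outside $S(\omega)$ is a switch $j$ with $\omega_j=-1$. It has zero demand, and by (5) the chosen row of lock $j$ is the one that follows it. This gives (i). Condition (ii) follows from (6). Conditions (iii) and (iv) hold because exactly one row is chosen from each pair.

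By Lemmas 2 and 3, $\mathcal P(y)\in\mathcal C$ if $\operatorname{stab}(y)\le1$, and $\mathcal P(y)\in X^{LP}\setminus\mathcal C^F$ otherwise. In particular, (8) holds with $Q$ in place of $\mathcal C$. The integers $M$, $A$, $\Lambda$, and $w_g$ are again polynomially bounded, so both claims follow as in Theorem 2. □

## 4. A Compact Relaxation for MMLS-WB Problem

In this section, $n$ and the module sizes are arbitrary. We construct a small linear system that is valid for $X^{MML}$ and implies all inequalities (3).

### 4.1 Rounding to Divisible Module Sizes

Let $\mu_t=\prod_{t'=t+1}^nM_{t'}$. Each of the sizes $\alpha_n\mu_1,\dots,\alpha_n\mu_{n-1}$ is a multiple of the next one, $\alpha_n\mu_{t+1}$. For admissible $b$, define

$$\psi_b(Y)=1+\sum_{t=1}^n\mu_t\big(\sigma_t(b)-Y^t\big).$$

Unlike in (2), the coefficients of $Y$ do not depend on $b$. The next lemma refines the bound on $\phi_b$ that underlies the $n$-mixing procedure of [19].

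**Lemma 5.** *Let $b$ be admissible and $Y\in\mathbb Z_+^n$. Then:*

*(i) $\phi_b(Y)\le\max\{0,\psi_b(Y)\}$;*

*(ii) if $\psi_b(Y)\ge1$, then $b-\sum_t\alpha_tY^t\ge b^{(n)}+\alpha_n(\psi_b(Y)-1)$.*

*Proof.* Write $\sigma_t=\sigma_t(b)$. Set $u_1=u_1'=\sigma_1-Y^1$ and, for $t\ge2$,

$$u_t=M_tu_{t-1}+\sigma_t-Y^t,\qquad u_t'=(\sigma_t+1)u_{t-1}'+\sigma_t-Y^t.$$

These numbers are integers, with $u_n=\psi_b(Y)-1$ and $u_n'=\phi_b(Y)-1$. We have $\sigma_t\le M_t-1$ and $Y^t\ge0$ for $t\ge2$. So in either sequence, a negative term is followed only by negative terms.

If $\phi_b(Y)\ge1$, then all $u_t'$ are nonnegative, and induction gives $u_t\ge u_t'$. This proves (i).

If $\psi_b(Y)\ge1$, then all $u_t$ are nonnegative. Since $\alpha_{t-1}\ge M_t\alpha_t$, induction gives $\sum_{t'\le t}\alpha_{t'}(\sigma_{t'}-Y^{t'})\ge\alpha_tu_t$. For $t=n$ this is (ii), because $b=b^{(n)}+\sum_t\alpha_t\sigma_t$. □

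### 4.2 Extended Formulation

We combine Lemma 5 with two known devices. The first is to split continuous variables according to remainders, as in extended formulations of mixing sets [6, 18]. The second is to express all choices of $S$ by a sum of minima, as in the separation of the $(l,S)$ inequalities [4, 16].

For each $k\in P$, let $\mathcal J_k=\{j\in[k,m]:d_{kj}\text{ is admissible}\}$. Let $0=\theta_0<\theta_1<\dots<\theta_R=\alpha_n$ list the numbers $0$, $\alpha_n$, and $d_{kj}^{(n)}$ for $j\in\mathcal J_k$. Thus $R\le m+1$.

Separately for each $k$, introduce variables $\xi_p^r\ge0$ for $p\in[k-1,m]$ and $r\in[1,R]$. We suppress the index $k$ and impose

$$\sum_{r=1}^R(\theta_r-\theta_{r-1})\xi_{k-1}^r\le s_{k-1},\qquad \sum_{r=1}^R(\theta_r-\theta_{r-1})\xi_p^r\le x_p,\quad p\in[k,m]. \tag{10}$$

For all $j\in\mathcal J_k$ and $r\in[1,R]$, we also impose

$$\xi_{k-1}^r+\sum_{p=k}^j\min\Big\{\xi_p^r,\ \sum_{t=1}^n\Pi_t(d_{kj})z_p^t\Big\}\ \ge\ \Pi_0(d_{kj})-\mathbf 1\big[\theta_r>d_{kj}^{(n)}\big]. \tag{11}$$

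Let $\mathcal R$ be the set of points of $X^{LP}$ for which (10)–(11) is feasible for every $k$.

**Theorem 4.** *For all $n$, all sizes $\alpha_1\ge\dots\ge\alpha_n>0$, and all demands,*

$$\operatorname{conv}(X^{MML})\subseteq\mathcal R\subseteq\mathcal C.$$

*The set $\mathcal R$ has an extended formulation with $O(\Delta m^3+mn)$ variables and constraints, where $\Delta=\min\{m,\alpha_1/\alpha_n\}$. This formulation can be constructed in polynomial time.*

*Proof.* **Size.** Replace each minimum in (11) by a new variable that is bounded above by both of its arguments. For fixed $k$, $r$, and $p$, one such variable suffices for each distinct vector $(\Pi_1(d_{kj}),\dots,\Pi_n(d_{kj}))$. There are at most $m$ such vectors. They are determined by the digits $\sigma_2,\dots,\sigma_n$, so there are also at most $\prod_{t\ge2}M_t\le\alpha_1/\alpha_n$ of them. This gives the stated size, and all coefficients have polynomial encoding length. In particular, $\mathcal R$ is convex.

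**The inclusion $\mathcal R\subseteq\mathcal C$.** Consider an inequality (3) and a solution of (10)–(11) for its index $k$. Put $\xi_p(\theta)=\xi_p^r$ for $\theta\in[\theta_{r-1},\theta_r)$.

For $i\in I$, use (11) with $j=m_i-1$. Bound the minimum by its second argument for $p\in S_i$, and by its first argument otherwise. Since $m_i\le m_{i^*}$ and $\xi\ge0$, we obtain

$$\xi_{k-1}(\theta)+\sum_{p\in[k,m_{i^*}-1]\setminus S}\xi_p(\theta)\ \ge\ \phi_{b_i}(z(S_i))-\mathbf 1\big[\theta\ge b_i^{(n)}\big]. \tag{12}$$

Integrate (12) for $i=i_q$ over $[r_{q-1},r_q)$, where the indicator vanishes, and sum over $q$. By (10) and $\xi\ge0$, the result implies (3).

**The inclusion $X^{MML}\subseteq\mathcal R$.** Fix $(z,x,s)\in X^{MML}$ and $k\in P$. Truncate production at the rounded capacities by setting

$$\tilde x_p=\min\Big\{x_p,\ \alpha_n\sum_t\mu_tz_p^t\Big\},\qquad \tilde X_j=s_{k-1}+\sum_{p=k}^j\tilde x_p,\quad j\in[k-1,m].$$

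We first claim that, for $j\in\mathcal J_k$ and $b=d_{kj}$,

$$\tilde X_j\ \ge\ b^{(n)}+\alpha_n\sum_t\mu_t\sigma_t(b). \tag{13}$$

Let $T=\{p\in[k,j]:\tilde x_p<x_p\}$, $Y=z(T)$, and $v=s_{k-1}+x([k,j]\setminus T)$. Then $\tilde X_j=v+\alpha_n\sum_t\mu_tY^t$, so (13) is equivalent to

$$v\ge b^{(n)}+\alpha_n(\psi_b(Y)-1).$$

If $\psi_b(Y)\le0$, the right-hand side is negative. Otherwise the inequality follows from Lemma 5(ii), because (1) gives $v\ge b-\sum_t\alpha_tY^t$. This proves (13).

For $\theta\in[0,\alpha_n)$, define

$$\xi_{k-1}(\theta)=\Big\lceil\frac{\tilde X_{k-1}-\theta}{\alpha_n}\Big\rceil,\qquad \xi_p(\theta)=\Big\lceil\frac{\tilde X_p-\theta}{\alpha_n}\Big\rceil-\Big\lceil\frac{\tilde X_{p-1}-\theta}{\alpha_n}\Big\rceil,\quad p\in[k,m].$$

These functions are nonnegative. Since $\int_0^{\alpha_n}\lceil(a-\theta)/\alpha_n\rceil\,d\theta=a$ for every real $a$, their integrals are $s_{k-1}$ and $\tilde x_p\le x_p$. For $p\ge k$, integrality of $z$ also gives

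$$\xi_p(\theta)\le\lceil\tilde x_p/\alpha_n\rceil\le\sum_t\mu_tz_p^t. \tag{14}$$

Fix $j\in\mathcal J_k$, and write $b=d_{kj}$ and $\iota=\mathbf 1[\theta\ge b^{(n)}]$. By (13),

$$\sum_{p=k-1}^j\xi_p(\theta)=\Big\lceil\frac{\tilde X_j-\theta}{\alpha_n}\Big\rceil\ \ge\ \sum_t\mu_t\sigma_t(b)+1-\iota.$$

For any $T\subseteq[k,j]$, subtract (14) for $p\in T$. Using nonnegativity and then Lemma 5(i), we get

$$\xi_{k-1}(\theta)+\sum_{p\in[k,j]\setminus T}\xi_p(\theta)\ \ge\ \max\{0,\psi_b(z(T))-\iota\}\ \ge\ \phi_b(z(T))-\iota.$$

Now take $T=\{p\in[k,j]:\sum_t\Pi_t(b)z_p^t<\xi_p(\theta)\}$. This shows that $\xi(\theta)$ satisfies the constraints (11) with index $r$ whenever $\theta\in[\theta_{r-1},\theta_r)$.

Finally, let $\xi^r$ be the average of $\xi(\theta)$ over this interval. The left-hand side of (11) is concave in $\xi^r$, so (11) holds for the averages. The integrals computed above give (10). This completes the proof. □

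**Example 1** (continued). The rounded sizes are $(6,3)$, and for $k=1$ the right-hand sides of (13) are 5 and 7. The breakpoints $\theta_r$ are $0,1,2,3$. Constraints (11) include

$$\xi_0^1+\min\{\xi_1^1,z_1^1+z_1^2\}+\min\{\xi_2^1,z_2^1+z_2^2\}\ge2,\qquad \xi_0^2+\min\{\xi_1^2,2z_1^1+z_1^2\}\ge2.$$

Together with $\xi_0^1+\xi_0^2+\xi_0^3\le s_0$, they imply the 2-mixed inequality given in Section 2.1. □

**Remark 3.** Integrating (12) for $i=i_1$ over the remaining interval $[r_{|I|},\alpha_n)$ as well shows that $\mathcal R$ also satisfies the corresponding type II mixed $n$-step MIR inequalities of [19].

**Corollary 2.** *The following can be done in polynomial time, with $n$ and the module sizes part of the input:*

*(i) compute, for a linear objective, a lower bound on its minimum over $X^{MML}$ that is at least its minimum over $\mathcal C$;*

*(ii) given a rational point of $X^{LP}$, either certify that it belongs to $\mathcal C$, or find a violated inequality that is valid for $X^{MML}$.*

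*Proof.* For (i), optimize over $\mathcal R$. For (ii), test whether the point belongs to $\mathcal R$. If it does not, a Farkas certificate for the extended formulation gives a violated inequality that is valid for $\mathcal R$. □

Corollary 2 is consistent with Theorem 2 because the inequality it returns need not have the form (3). In (3), one set $S$ serves all remainders. In (11), each interval of remainders may use its own set.

## 5. Conclusion and Future Work

We showed that, once two consecutive module sizes differ by a factor of at least 2, the $n$-mixed $(k,l,S,I)$ inequalities are strongly NP-hard to separate and their closure has no compact extended formulation. For sizes $(M,1)$ with $M$ part of the input, the same is true of the facet-defining members. For all module sizes, however, one linear program of polynomial size is valid and implies the entire family.

Our hardness results do not cover three cases:

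- the facet-defining members for fixed module sizes;
- the smaller class of facets identified in [2, Theorem 6];
- lists of sizes whose consecutive ratios are all below 2.

It would also be useful to solve (10)–(11) by a combinatorial algorithm, and to compare the resulting cuts computationally with those obtained from heuristic choices of $S$.

## References

[1] A. Atamtürk and J. C. Muñoz. A study of the lot-sizing polytope. *Mathematical Programming*, 99:443–465, 2004.

[2] M. Bansal. Facets for single module and multi-module capacitated lot-sizing problems without backlogging. Technical report, Virginia Tech, third draft, June 2018.

[3] M. Bansal and K. Kianfar. $n$-step cycle inequalities: facets for continuous multi-mixing set and strong cuts for multi-module capacitated lot-sizing problem. *Mathematical Programming*, 154:113–144, 2015.

[4] I. Barany, T. J. Van Roy, and L. A. Wolsey. Uncapacitated lot-sizing: the convex hull of solutions. *Mathematical Programming Study*, 22:32–43, 1984.

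[5] A. Caprara and A. N. Letchford. On the separation of split cuts and related inequalities. *Mathematical Programming*, 94:279–294, 2003.

[6] M. Conforti, M. Di Summa, F. Eisenbrand, and L. A. Wolsey. Network formulations of mixed-integer programs. *Mathematics of Operations Research*, 34:194–209, 2009.

[7] D. R. Fulkerson. Blocking and anti-blocking pairs of polyhedra. *Mathematical Programming*, 1:168–194, 1971.

[8] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269, 2018.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] Y. Guan, S. Ahmed, and G. L. Nemhauser. Sequential pairing of mixed integer inequalities. *Discrete Optimization*, 4:21–39, 2007.

[11] O. Günlük and Y. Pochet. Mixing mixed-integer inequalities. *Mathematical Programming*, 90:429–457, 2001.

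[12] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[13] K. Kianfar and Y. Fathi. Generalized mixed integer rounding inequalities: facets for infinite group polyhedra. *Mathematical Programming*, 120:313–346, 2009.

[14] D. Klabjan, G. L. Nemhauser, and C. Tovey. The complexity of cover inequality separation. *Operations Research Letters*, 23:35–40, 1998.

[15] K. Kulkarni and M. Bansal. Multi-module capacitated lot-sizing problem, and its generalizations with two-echelons and piecewise concave production costs. Optimization Online, 2019.

[16] R. K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters*, 10:119–128, 1991.

[17] Y. Pochet and L. A. Wolsey. Lot-sizing with constant batches: formulation and valid inequalities. *Mathematics of Operations Research*, 18:767–785, 1993.

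[18] Y. Pochet and L. A. Wolsey. Polyhedra for lot-sizing with Wagner–Whitin costs. *Mathematical Programming*, 67:297–323, 1994.

[19] S. Sanjeevi and K. Kianfar. Mixed $n$-step MIR inequalities: facets for the $n$-mixing set. *Discrete Optimization*, 9:216–235, 2012.

[20] Q. Yu and S. Küçükyavuz. Convexification of classes of mixed-integer sets with $L^\natural$-convexity. arXiv:2511.19754, 2025.
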